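# A parameterized central path for $P_*(\kappa)$ linear complementarity problems with two zero diagonal blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raising the barrier term of a kernel function to a power improves the dependence of interior-point methods on the dimension, but not on the handicap $\kappa$. We ask whether the degree of the barrier can reduce the latter, and answer this for $P_*(\kappa)$ matrices with zero diagonal blocks and off-diagonal blocks $A$ and $-B^T$. By moving the degree into the central path, we solve such problems with $\Lambda^*\,\mathrm{poly}(L)$ real arithmetic operations and two linear programs. Here $L$ is the input length and $\Lambda^*$ compares the minors of $A$ and $B$. The number $\Lambda^*$ is at most $\sqrt{1+4\hat\kappa^*}$, where $\hat\kappa^*$ is the handicap after optimal row scaling, which governs the best previous bound. It is also at most the circuit imbalance of either block. There are matrices of order $n$ with $\Lambda^*\le 12$ for which these three quantities are $2^{\Omega(n^2)}$. For irreducible matrices of this form, no separable barrier has a worst-case relative Newton step below $\Lambda^*$, and weighted power barriers attain this value up to a polynomial factor.

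**Keywords:** interior-point method, $P_*(\kappa)$ LCPs, handicap, barrier degree, circuit imbalance.

## 1. Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem (LCP) asks for $x,s$ with

$$s=Mx+q,\qquad xs=0,\qquad x\ge0,\ s\ge0. \tag{1}$$

The matrix $M$ belongs to $P_*(\kappa)$ if, for every $x$, the negative terms $x_i(Mx)_i$ have total absolute value at most $1+4\kappa$ times the sum of the positive ones. The least such $\kappa\ge0$ is the *handicap* $\hat\kappa(M)$, and $P_*$ is the union of these classes. The *optimized handicap* $\hat\kappa^*$ is the infimum of $\hat\kappa(DM)$ over positive diagonal matrices $D$.

Kojima et al. [2] showed that interior-point methods (IPMs) solve $P_*(\kappa)$ LCPs in $O((1+\kappa)\sqrt nL)$ iterations. Methods based on kernel functions [3, 4, 5] have the same linear factor in $\kappa$, and this factor can be exponential in $L$ [6]. E.-Nagy and Végh [7] replaced $\hat\kappa$ by $\hat\kappa^*$. Ma, Végh and Vladu [8] then reduced the dependence to a square root. Table 1 lists the best general bounds known to us.

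**Table 1.** The factor that multiplies a polynomial in $L$

| matrices | factor | references |
|---|---|---|
| $P_*$ | $1+\hat\kappa$ | [2], [5], [1] |
| $P_*$ | $1+\hat\kappa^*$ | [7] |
| $P_*$ | $\sqrt{1+\hat\kappa^*}$ | [8] combined with [7] |
| $P_*$ of the form (2) | $\Lambda^*\le\sqrt{1+4\hat\kappa^*}$ | Corollary 4.5 |

Li, Zhang and Huang [1] raise the barrier term of a kernel function to a power. This lowers the factor $n^{3/4}$ in the large-update bound to $\sqrt n\log n$, while the factor $1+2\kappa$ stays the same. Their only nonmonotone test matrix, taken from [9], is $\left(\begin{smallmatrix}0&1\\-2&0\end{smallmatrix}\right)$. It is the smallest case of

$$M=\begin{pmatrix}0&A\\-B^T&0\end{pmatrix},\qquad A,B\in R^{m\times(n-m)},\quad 1\le m<n. \tag{2}$$

For $A=B$, problem (1) expresses optimality in linear optimization. For $A\ne B$, the primal and dual constraints have different matrices.

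These two features of [1] suggest a question. *On matrices of the form (2), can the degree of the barrier act on the handicap, and how far?* A kernel function changes the search direction but keeps the centers $xs=\mu e$. We put the degree into the centers instead, and obtain the following results for $P_*$ matrices of the form (2).

- An IPM finds an $\epsilon$-solution from a strictly feasible point with a number of iterations linear in an explicit quantity $\Lambda^*$, up to polynomial factors. It finds a suitable degree and suitable weights itself (Theorem 4.4).
- The number $\Lambda^*$ is at most $\sqrt{1+4\hat\kappa^*}$ and at most the circuit imbalance of either block (Lemma 3.1). It can be bounded while these quantities are $2^{\Omega(n^2)}$ (Problem 5.2).
- If $M$ is irreducible, $\Lambda^*$ is, up to a polynomial factor, the smallest worst-case relative Newton step that any separable barrier can achieve (Theorem 3.3).

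The last result concerns Newton steps and is not a lower bound on iteration counts. Our polynomial factor is larger than the one in the bound of [8] in terms of $\hat\kappa$, and $\Lambda^*$ is not always small (Problem 5.4).

Several tools come from earlier work. Power barriers for linear optimization were studied in [11], and target following in [12]. The weighted norm that makes our bound linear rather than quadratic in $\Lambda^*$ is an idea of [8], based on Rump's work [13]. We give a self-contained version using Bang's sign argument [14]. Learning a row scaling from failed steps follows [7], and computing a scaling from circuit ratios follows [10].

Section 2 gives the primal-dual form of the problem. Section 3 introduces the path and proves its optimality. Section 4 analyzes the algorithm, Section 5 gives examples, and Section 6 concludes.

Products, quotients, powers, logarithms and inequalities of vectors are componentwise. We write $e$ for the vector of ones, $e_j$ for a unit vector and $\|\cdot\|$ for the 2-norm. An *$\epsilon$-solution* is a feasible pair with $\min\{x_i,s_i\}\le\epsilon$ for all $i$. We count operations on real numbers, including roots, logarithms and exponentials.

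## 2. Preliminaries

Split $x=(x',x'')$, $s=(s',s'')$ and $q=(q',q'')$ according to (2), and put

$$y=(s',x''),\qquad z=(x',s''),\qquad U_A=\ker[I,-A],\qquad U_B=\ker[I,-B].$$

Then $\{y_i,z_i\}=\{x_i,s_i\}$ for each $i$, and $s=Mx$ holds exactly when $y\in U_A$ and $z\in U_B^\perp$. Problem (1) becomes

$$y\in U_A+(q',0),\qquad z\in U_B^\perp+(0,q''),\qquad yz=0,\qquad y,z\ge0. \tag{3}$$

A nonzero vector of minimal support in a subspace $U$ is *elementary*, and its support is a *circuit*. We use two standard facts [15].

**(F1)** Every $y\in U$ is a sum of at most $n$ elementary vectors whose nonzero entries have the signs of the corresponding entries of $y$. Such a sum can be computed in polynomially many operations.

**(F2)** The restriction of $U^\perp$ to an index set $C$ is the orthogonal complement in $R^C$ of the vectors of $U$ supported in $C$.

Call $A$ and $B$ *sign-equivalent* if the elementary vectors of $U_A$ and $U_B$ have the same sign patterns. Each circuit $C$ then carries elementary vectors $g\in U_A$ and $h\in U_B$ with equal signs. For a *triple* $T=(C,i,j)$ with $i,j\in C$, define

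$$\alpha_T=|g_i/g_j|,\qquad \beta_T=|h_j/h_i|.$$

By Cramer's rule, both are ratios of minors. The *circuit imbalances* [10] of the two blocks are $\chi(A)=\max_T\alpha_T$ and $\chi(B)=\max_T\beta_T$.

Fix an integer $\ell\ge2$ with $\chi(A),\chi(B)\le2^\ell$. For rational data we may take $\ell=O(L)$.

**Lemma 2.1.** *Let $A$ and $B$ be sign-equivalent, $y\in U_A$, $z\in U_B^\perp$ and $y_iz_i<0$. In polynomially many operations one can find a triple $T=(C,i,j)$ with*

$$y_jz_j>0,\qquad \alpha_T\ge\frac{|y_i|}{n|y_j|},\qquad \beta_T\ge\frac{|z_i|}{n|z_j|}.$$

**Proof.** One summand $g$ in (F1) satisfies $|g_i|\ge|y_i|/n$ and $|g|\le|y|$. Let $C$ be its support, and let $h\in U_B$ have the same signs. Since $h^Tz=0$ and $h_iz_i<0$, some $j\in C$ has $h_jz_j\ge|h_iz_i|/n$. This index has all three properties. □

The next lemma is a form of the usual orthogonality of sign vectors. Pairs of subspaces with equal sign vectors also occur in [17].

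**Lemma 2.2.** *The matrix (2) is in $P_*$ if and only if $A$ and $B$ are sign-equivalent.*

**Proof.** Under sign-equivalence, Lemma 2.1 bounds each negative term $y_iz_i$ in absolute value by $n^2\chi(A)\chi(B)$ times a positive term. Hence $M\in P_*$.

Conversely, let $M\in P_*$ and $g\in U_A$. Suppose no vector of $U_B$ has the signs of $g$. Stiemke's theorem and (F2) give $z\in U_B^\perp$ with $gz\le0$ and $gz\ne0$, contrary to $M\in P_*$. So every sign pattern of $U_A$ occurs in $U_B$.

The transpose of a $P_*$ matrix is in $P_*$ [16], and $M^T$ has the form (2) with $(-B,-A)$ in place of $(A,B)$. This gives the reverse inclusion. □

From now on, $M$ is a $P_*$ matrix of the form (2).

## 3. The new central path and its properties

Let $0<a<1$, $b=1-a$ and $d>0$. For $y,z>0$ put

$$w=w(y,z)=d\,y^az^b.$$

A feasible pair with $w=\nu e$ is a *center*. For $a=1/2$ and $d=e$, these are the classical centers. In general, $z_i$ is a multiple of $y_i^{-a/b}$, so $z$ is the negative gradient of a weighted power barrier of degree $a/b$.

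A pair $(u,v)$ is a *scaled direction* at $(y,z)$ if $yu\in U_A$ and $zv\in U_B^\perp$. The Newton system for $\log w$ asks for a scaled direction with

$$au+bv=r. \tag{4}$$

If $r=0$, then $uv\le0$. Lemma 2.1 then gives $uv=0$, so $u=v=0$. The scaled directions form a space of dimension $n$, and hence (4) has a unique solution for every $r$. The same argument applies when $a$ and $b$ are replaced by positive vectors.

For $0\le a\le1$, define

$$\lambda_T(a,d)=\frac{d_i}{d_j}\,\alpha_T^a\beta_T^b,\qquad \Lambda(a,d)=\max_T\lambda_T(a,d),\qquad \Lambda^*=\inf_{a,d}\Lambda(a,d).$$

Triples with $i=j$ show that $\Lambda^*\ge1$.

Suppose a scaled direction has $u_iv_i<0$. Applying Lemma 2.1 to $(yu,zv)$ gives a triple $T=(C,i,j)$ with

$$u_jv_j>0,\qquad \lambda_T(a,d)\ge\frac{w_i|u_i|^a|v_i|^b}{n\,w_j|u_j|^a|v_j|^b}. \tag{5}$$

If the direction solves (4), the weighted mean inequality also gives

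$$|u_j|^a|v_j|^b\le a|u_j|+b|v_j|=|r_j|\qquad\text{whenever } u_jv_j>0. \tag{6}$$

**Lemma 3.1.** *We have $\Lambda(1,e)=\chi(A)$, $\Lambda(0,e)=\chi(B)$ and $\inf_d\Lambda(\frac12,d)\le\sqrt{1+4\hat\kappa^*}$. In particular,*

$$\Lambda^*\le\min\left\{\sqrt{1+4\hat\kappa^*},\ \chi(A),\ \chi(B)\right\}.$$

**Proof.** The two equalities are the definitions. Let $D=\mathrm{diag}(d^2)$ and $T=(C,i,j)$ with $i\ne j$. By (F2), some $z\in U_B^\perp$ has $z_i=-1/h_i$, $z_j=1/h_j$ and no other nonzero entry in $C$. The defining inequality for $DM$, applied to the pair $(g,z)$, reads

$$d_i^2g_i/h_i\le(1+4\hat\kappa(DM))\,d_j^2g_j/h_j.$$

Thus $\lambda_T(\frac12,d)^2\le1+4\hat\kappa(DM)$. □

**Lemma 3.2.** *Some $a\in\{1/\ell,\dots,(\ell-1)/\ell\}$ satisfies $\inf_d\Lambda(a,d)\le4\Lambda^*$.*

**Proof.** Every point of $[0,1]$ is within $1/\ell$ of this grid. Changing $a$ by $\delta$ multiplies $\lambda_T$ by $(\alpha_T/\beta_T)^\delta\le2^{2\ell|\delta|}$. □

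We now compare power barriers with all separable barriers. Let $f=(f_1,\dots,f_n)$, where each $f_i$ is a continuously differentiable bijection of $(0,\infty)$ with $f_i'<0$. The equations $z_i=f_i(y_i)$ define the centers. Every point of these curves is a center for some $q$. The Newton system at such a point is

$$a_iu_i+b_iv_i=r_i,\qquad a_i+b_i=1,\qquad \frac{a_i}{b_i}=-\frac{y_if_i'(y_i)}{f_i(y_i)}. \tag{7}$$

Its solution is the first-order relative motion of the center when the $i$th curve is dilated by $1+r_i$.

Let $\Omega(f)$ be the supremum of $\max\{\|u\|_\infty,\|v\|_\infty\}$ over all points on the curves and all $r$ with $\|r\|_\infty\le1$. This is the worst-case relative Newton step.

**Theorem 3.3.** *Let $M$ be an irreducible $P_*$ matrix of the form (2). Then*

$$\Lambda^*\le\inf_f\Omega(f)\le8n\ell\Lambda^*.$$

*The upper bound holds even if the infimum is restricted to weighted power barriers.*

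**Proof.** *Upper bound.* Take the curves $w=e$ and let $\|r\|_\infty\le1$. If $u_iv_i<0$, then (5) and (6) give $\min\{|u_i|,|v_i|\}\le n\Lambda(a,d)$. If $u_iv_i\ge0$, then $a|u_i|+b|v_i|\le1$. In both cases (4) yields

$$|u_i|,|v_i|\le\frac{2n\Lambda(a,d)}{\min\{a,b\}}.$$

Now apply Lemma 3.2.

*Lower bound.* Fix $f$ with $\Omega=\Omega(f)<\infty$. By (7), $\Omega\ge1$. We construct $a$ and $d$ with $\Lambda(a,d)\le\Omega$ in three steps.

(i) Let $T=(C,i,j)$ with $i\ne j$. Take any points on the $i$th and $j$th curves, and put

$$P=\alpha_Ty_j/y_i,\qquad Q=\beta_Tz_j/z_i.$$

We claim that $\min\{P,Q\}\le\Omega$.

Extend $C\setminus\{i\}$ to a maximal set $S$ containing no circuit. Take $r=e_j$ and write $\Delta y=yu$, $\Delta z=zv$. For $k\ne i,j$, equation (7) says $\Delta z_k=f_k'(y_k)\Delta y_k$.

Since $f_k$ is a decreasing bijection of $(0,\infty)$, we have $\inf|f_k'|=0$ and $\sup|f_k'|=\infty$. Move the other coordinates along their curves so that $|f_k'|\to0$ for $k\in S\setminus\{j\}$ and $|f_k'|\to\infty$ for $k\notin S\cup\{i\}$. The limiting equations are $\Delta z_k=0$ and $\Delta y_k=0$, respectively.

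In the limiting system, $\Delta y$ is a multiple of $g$, and $h_i\Delta z_i+h_j\Delta z_j=0$. With $\eta=\operatorname{sign}(g_i/g_j)$, this means

$$u_i=\eta Pu_j,\qquad v_i=-\eta Qv_j.$$

The $i$th equation becomes $a_iPu_j=b_iQv_j$, so $u_j$ and $v_j$ have the same sign.

If the right-hand side of the $j$th equation were zero, we would get $u_j=v_j=0$. Then $\Delta y=0$, and $\Delta z$ would vanish on the basis $S$, so $\Delta z=0$. The limiting system is therefore nonsingular, and the Newton directions converge to its solution.

For $r=e_j$, that solution has $\max\{u_j,v_j\}\ge1$. Hence $\max\{|u_i|,|v_i|\}\ge\min\{P,Q\}$, which proves the claim.

(ii) Define

$$E_i=\{(Y,Z)\in R^2:\exp Z\le f_i(\exp Y)\},\qquad \xi_T=\left(\log\frac{\alpha_T}\Omega,\ \log\frac{\beta_T}\Omega\right).$$

Each $E_i$ is a nonempty proper subset of $R^2$ and is closed under decreasing either coordinate. We claim that

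$$E_j+\xi_T\subseteq E_i. \tag{8}$$

It suffices to check boundary points $(\log y_j,\log z_j)$ of $E_j$. If the translate of such a point lay outside $E_i$, it would exceed some boundary point $(\log y_i,\log z_i)$ in both coordinates. This would give $P,Q>\Omega$, contrary to (i).

(iii) Form a digraph with an arc $j\to i$, labeled $\xi_T$, for each triple with $i\ne j$. The vectors $(Ae_k,e_k)$ are elementary, and $A$ and $B$ have the same zero pattern. Irreducibility of $M$ therefore makes this digraph strongly connected.

No closed walk has a label sum $\xi$ with both coordinates positive. Indeed, (8) would give $E_i+\xi\subseteq E_i$ for a vertex $i$ of the walk, and iteration would force $E_i=R^2$.

It follows that the convex cone generated by the label sums of the simple cycles misses the open positive quadrant. Otherwise, some nonnegative integer combination of cycles would have its sum in that quadrant. A large multiple of this combination, joined to a fixed closed walk through all vertices, would be a forbidden closed walk.

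By separation, there are $a,b\ge0$ with $a+b=1$ such that the arc lengths $(a,b)\cdot\xi_T$ have no positive cycle. Let $-\log d_i$ be the greatest length of a walk ending at $i$. Then

$$(a,b)\cdot\xi_T+\log d_i-\log d_j\le0$$

for every arc. This is $\Lambda(a,d)\le\Omega$. □

If $M$ is reducible, its symmetric zero pattern splits (1) into independent problems, and each may use its own degree.

## 4. Complexity analysis of the algorithm

Fix $0<a<1$, weights $d\ge e$ and a trial value $\tau\ge1$ for $\Lambda(a,d)$. Put

$$\gamma=\min\{a,b\},\qquad N=9n^{3/2},\qquad K=4n\tau,\qquad \theta=\frac{\gamma}{32N^2K}.$$

The algorithm starts from any strictly feasible pair, with value $w^0$, and follows a list of targets $t$ for $w$.

- First, $t=\max\{w^0,\nu e\}$, where $\nu$ rises from $w^0_{\min}$ to $w^0_{\max}$ by factors $\exp\theta$. The last step is shortened if necessary.
- Then $t=\nu e$, where $\nu$ falls by factors $\exp(-\theta)$ until $\nu\le\epsilon/2$.

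For a target $t$, write $p(t)=t_{\min}/t\le e$. Consecutive targets $t,t'$ satisfy

$$p(t)\le p(t'),\qquad |\log(t'/t)|\le\theta\,p(t'). \tag{9}$$

In the first phase this holds because $p(t)=\min\{e,\nu/w^0\}$, and a coordinate changes only if it equals $t'_{\min}$ afterwards. In the second phase $p=e$.

At the current point, let $(u(\rho),v(\rho))$ solve (4) with right-hand side $\rho$. Define the matrix $H$ by $H\rho=au(\rho)$, so that $(I-H)\rho=bv(\rho)$. For $\pi>0$, let $H_i^\pi=(H_{ij}\pi_j)_j$. Finally, with $\phi(\xi)=\xi-\log(1+\xi)$, put

$$\Phi(\rho)=\log(t/w)+a\,\phi(u(\rho))+b\,\phi(v(\rho)).$$

> **Input:** $a,d,\tau,\epsilon$ and a strictly feasible pair $(y,z)$.
>
> **for** each target $t$ **do**
>
> 1. Compute $H$, and set $p:=p(t)$, $\pi:=p$.
> 2. While some $i$ has $\|H_i^\pi\|>8n\pi_i$, double $\pi_i$. As soon as some $\pi_i>Kp_i$, stop and return the triple of Lemma 4.1.
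> 3. Set $\rho:=0$, and repeat $\rho:=\Phi(\rho)$ exactly $\lceil\log_2 2K\rceil$ times.
> 4. Set $y:=y(e+u(\rho))$ and $z:=z(e+v(\rho))$.
>
> **return** $(y,z)$.

**Fig. 1.** The algorithm for fixed parameters

We shall show that every outer iteration begins with

$$|\log(t/w)|\le2\theta p. \tag{10}$$

### 4.1 The choice of norm

Write $\|\rho\|_\pi=\max_i|\rho_i|/\pi_i$.

**Lemma 4.1.** *Assume (10). Step 2 makes at most $n\log_2 2K$ doublings and has one of two outcomes.*

*(i) It ends with $p\le\pi\le Kp$ and $\|H\|_\pi,\|I-H\|_\pi\le N$.*

*(ii) It stops early, and a triple with $\lambda_T(a,d)>2\tau$ can be computed in polynomially many operations.*

**Proof.** The bound on the doublings is immediate. If the loop ends normally, then

$$\sum_j|H_{ij}|\pi_j\le\sqrt n\,\|H_i^\pi\|\le8n^{3/2}\pi_i,$$

which gives (i).

Suppose it stops with $\pi_i>Kp_i$, and let $J=\{k:\pi_k>p_k\}$. For $k\in J$ we have $\|H_k^\pi\|>4n\pi_k$. This held just after the last doubling of $\pi_k$, and the left side never decreases.

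Let $c_k=H_k^\pi/\|H_k^\pi\|$ and $\zeta=\sum_{k\in J}\eta_kc_k$, with arbitrary signs $\eta_k$. While some $\eta_kc_k^T\zeta<1/2$, reverse that sign. Each reversal raises $\|\zeta\|^2$ by more than 2, and $\|\zeta\|\le n$. So after at most $n^2/2$ reversals, $|c_k^T\zeta|\ge1/2$ for all $k\in J$.

Put $\rho=\pi\zeta/n$, $u=u(\rho)$ and $v=v(\rho)$. Then $|\rho|\le\pi$, and

$$a|u_k|=|(H\rho)_k|\ge\frac{\|H_k^\pi\|}{2n}\ge2\pi_k\qquad(k\in J).$$

Since $bv_k=\rho_k-au_k$, every $k\in J$ has $u_kv_k<0$ and $|u_k|,|v_k|\ge\pi_k$.

Apply (5) at $i$. The resulting index $j$ lies outside $J$, so (6) gives $|u_j|^a|v_j|^b\le p_j$. By (10), $w_i/w_j\ge t_i/(2t_j)$. Since $t_jp_j=t_ip_i$, we obtain

$$\lambda_T(a,d)\ge\frac{t_i\pi_i}{2n\,t_jp_j}=\frac{\pi_i}{2n\,p_i}>2\tau.\qquad\square$$

### 4.2 Decrease of the residual

**Lemma 4.2.** *Assume (10) and outcome (i) of Lemma 4.1. The pair produced in step 4 is strictly feasible, and its value $w^+$ satisfies $|\log(t/w^+)|\le\theta p$.*

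**Proof.** On the ball $\|\rho\|_\pi\le4\theta$, the bound $\pi\le Ke$ gives

$$|u_i(\rho)|,\ |v_i(\rho)|\le\frac{4\theta NK}{\gamma}=\frac1{8N}.$$

For $|\xi|\le1/(8N)$ we have $|\phi'(\xi)|\le1/(4N)$. Hence any two points of the ball satisfy

$$\|\Phi(\rho)-\Phi(\rho')\|_\pi\le\frac{\|H(\rho-\rho')\|_\pi+\|(I-H)(\rho-\rho')\|_\pi}{4N}\le\frac12\|\rho-\rho'\|_\pi.$$

Also $\|\Phi(0)\|_\pi\le2\theta$, so $\Phi$ maps the ball into itself. After $k$ repetitions,

$$\|\Phi(\rho)-\rho\|_\pi\le2^{1-k}\theta.$$

The new pair satisfies the linear equations in (3), and it is positive because $|u_i|,|v_i|<1$. From $\rho=au+bv$ we get

$$\Phi(\rho)-\rho=\log(t/w)-a\log(e+u)-b\log(e+v)=\log(t/w^+).$$

The claim follows from $\pi\le Kp$ and $2^k\ge2K$. □

### 4.3 Iteration complexity

Let the coordinates of the starting pair lie in $[1/R,R]$ with $R\ge2$, and let $0<\epsilon\le1$.

**Theorem 4.3.** *The algorithm of Fig. 1 stops after*

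$$O\left(\frac{n^4\tau}{\gamma}\log\frac{R\,d_{\max}}{\epsilon}\right)$$

*outer iterations. It returns an $\epsilon$-solution or a triple with $\lambda_T(a,d)>2\tau$. For $\tau=\Lambda(a,d)$, it always returns an $\epsilon$-solution.*

**Proof.** Condition (10) holds for the first target $w^0$. Lemma 4.2 and (9) carry it from each target to the next.

Since $1/R\le w_i^0\le Rd_{\max}$, there are $O(\theta^{-1}\log(Rd_{\max}/\epsilon))$ targets. After the last one,

$$\min\{y_i,z_i\}\le y_i^az_i^b\le w_i\le\nu\exp\theta\le\epsilon.$$

An early stop is covered by Lemma 4.1(ii). □

The returned triples allow us to find the parameters.

**Theorem 4.4.** *Let $M$ be a $P_*$ matrix of the form (2). Given $\ell$ and a strictly feasible pair as above, an $\epsilon$-solution can be found in*

$$O\left(\Lambda^*\,n^6\ell^3\left(n\ell+\log\frac R\epsilon\right)\right)$$

*outer iterations, each costing $\mathrm{poly}(n,\ell)$ operations. No knowledge of $\Lambda^*$, $\hat\kappa$ or the best $a$ and $d$ is needed.*

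**Proof.** Fix a grid value $a$ from Lemma 3.2, and put $\Lambda_a=\inf_d\Lambda(a,d)\le2^\ell$. For $i\ne j$, let $\mu_{ij}$ be the largest value of $\alpha_T^a\beta_T^b$ among the triples $(C,i,j)$ returned so far. Initially $\mu_{ij}=0$ and $\tau=1$.

Use the Bellman–Ford algorithm to solve

$$\mu_{ij}d_i\le\tau d_j\qquad(i\ne j).$$

If there is no solution, some cycle of values $\mu_{ij}$ has geometric mean greater than $\tau$. Then $\Lambda_a>\tau$, so we double $\tau$ and try again. Thus $\tau\le2\Lambda_a$ at all times.

If there is a solution, let $d_j$ be the largest product of the numbers $\mu_{ik}/\tau$ along a walk ending at $j$, allowing the empty walk. This $d$ is a solution with $1\le d_j\le2^{n\ell}$.

Run Fig. 1 from the given starting pair with these parameters. If it returns a triple, then

$$\alpha_T^a\beta_T^b>2\tau d_j/d_i\ge2\mu_{ij}.$$

Update $\mu_{ij}$ and repeat. All nonzero values of $\mu_{ij}$ lie in $[2^{-\ell},2^\ell]$, so there are $O(n^2\ell)$ runs. By Theorem 4.3 and $\gamma\ge1/\ell$, each run has

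$$O\big(n^4\ell\Lambda_a(n\ell+\log(R/\epsilon))\big)$$

outer iterations.

Carry out this procedure for all $\ell-1$ grid values, taking one outer iteration from each in turn, and stop at the first $\epsilon$-solution. Lemma 3.2 gives the stated total. Since $\tau\le2^{\ell+1}$ in every copy, each iteration costs $\mathrm{poly}(n,\ell)$ operations. □

**Corollary 4.5.** *Let $M$ be a rational $P_*$ matrix of the form (2), and let $q$ be rational, with total encoding length $L$. One can solve (1) exactly, or show that it is infeasible, with $\Lambda^*\mathrm{poly}(L)$ real arithmetic operations and two linear programs of polynomial size.*

**Proof.** The first linear program detects infeasibility or gives a feasible pair $(x^0,s^0)$ of polynomial size. For $\epsilon=2^{-\mathrm{poly}(L)}$, the pair $(x^0+\epsilon e,s^0+\epsilon e)$ is strictly feasible when $q$ is replaced by $q+\epsilon e-\epsilon Me$.

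Apply Theorem 4.4 to this problem and subtract $\epsilon e$ from both output vectors. We obtain

$$s=Mx+q,\qquad x,s\ge-\epsilon e,\qquad \min\{x_i,s_i\}\le0.$$

Let $J=\{i:x_i\le0\}$. The second linear program minimizes $\delta\ge0$ subject to

$$s=Mx+q,\qquad x,s\ge-\delta e,\qquad x_i\le\delta\ (i\in J),\qquad s_i\le\delta\ (i\notin J).$$

Its value is at most $\epsilon$. By Cramer's rule, a positive value is at least $2^{-\mathrm{poly}(L)}$, with a polynomial independent of $J$. Choosing $\epsilon$ below this bound forces the value to be zero, and an optimal point then solves (1). □

## 5. Test problems

The following examples are evaluated analytically.

**Problem 5.1** (the matrix of [1, 9]). Here $A=1$ and $B=2$, so $g=(1,1)$ and $h=(2,1)$. We get $\Lambda(a,e)=2^{1-a}$. At the classical degree, $\Lambda(\frac12,e)=\sqrt2=\sqrt{1+4\kappa}$ for $\kappa=1/4$. Also $\Lambda^*=1$.

In this example, row scaling alone removes the handicap. In the next one it does not.

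**Problem 5.2** (Vandermonde blocks). Let $n=2m$ with $m\ge2$, and let $\sigma\ge2$. Let $F(\sigma)=[F_1,F_2]$ be the $m\times n$ matrix with entries $\sigma^{(i-1)j}$, split into two square blocks. Put $A(\sigma)=-F_1^{-1}F_2$, so that $U_{A(\sigma)}=\ker F(\sigma)$.

The circuits are the sets $C$ of size $m+1$. Their elementary vectors have entries

$$\prod_{k\in C\setminus\{i\}}(\sigma^i-\sigma^k)^{-1},\qquad i\in C.$$

The signs do not depend on $\sigma$. The absolute values are $c_i\sigma^{-\omega_C(i)}$, where

$$\omega_C(i)=\sum_{k\in C\setminus\{i\}}\max\{i,k\},\qquad 1\le c_i\le\prod_{k\ge1}(1-2^{-k})^{-2}<12.$$

Take $A=A(2)$ and $B=A(4)$. Then $M\in P_*$ by Lemma 2.2, and its encoding length is polynomial in $n$. Up to a factor in $[1/12,12]$,

$$\alpha_T^a\beta_T^b=2^{(a-2b)(\omega_C(j)-\omega_C(i))}.$$

For $a=2/3$ the exponent vanishes, so

$$\Lambda^*\le\Lambda(2/3,e)\le12.$$

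Now compare the circuits $\{1,\dots,m,n\}$ and $\{1,m+1,\dots,n\}$. Their values of $\omega_C(n)-\omega_C(1)$ differ by $(m-1)^2$. Multiply the values $\lambda_T$ for these two circuits, using the indices $1,n$ in opposite orders. The weights cancel, and one of the two choices of order gives

$$\Lambda(a,d)\ge\tfrac1{12}\,2^{|a-2b|(m-1)^2/2}\qquad\text{for all } d.$$

Taking $a=\frac12,1,0$ in Lemma 3.1, we conclude that

$$\min\left\{\sqrt{1+4\hat\kappa^*},\ \chi(A),\ \chi(B)\right\}\ge\tfrac1{12}\,2^{(m-1)^2/4}.$$

Thus Corollary 4.5 is polynomial on this family for every $q$, while the previous bounds in Table 1 are $2^{\Omega(n^2)}$.

**Problem 5.3** (networks with different gains for flows and prices). Take a digraph without loops and with integer arc lengths. For an arc $(i,j)$ of length $k$, give $A(\sigma)$ the column $\sigma^ke_j-e_i$.

In a basis of $[I,-A(\sigma)]$, each connected component is either a tree with one unit column or a graph with exactly one cycle. Its determinant is therefore a signed power of $\sigma$ times one factor $1-\sigma^{-k}$, with an integer $k\ge1$, for each cycle. The bases, signs and exponents are the same for all $\sigma>1$.

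Two bases that differ in one column share all their cycles except at most one each. For $\sigma\ge2$, every circuit ratio is consequently a fixed power of $\sigma$ times a factor in $[1/2,2]$.

Take $A=A(\sigma)$ and $B=A(\sigma')$ with $\sigma,\sigma'\ge2$, and choose $a\log\sigma=b\log\sigma'$. Then $M\in P_*$ and $\Lambda(a,e)\le2$, for every digraph and all arc lengths.

**Problem 5.4** (no degree helps). For $\sigma\ge1$, let

$$A=\begin{pmatrix}\sigma&1\\-1&1\end{pmatrix},\qquad B=\begin{pmatrix}1/\sigma&1\\-1&1\end{pmatrix}.$$

Corresponding minors have equal signs, so $M\in P_*$. The circuits of the two columns give the values $\sigma d_1/d_2$ and $d_2/d_1$ of $\lambda_T$ for every $a$. Hence $\Lambda^*\ge\sqrt\sigma$. By Theorem 3.3, every separable barrier has $\Omega(f)\ge\sqrt\sigma$.

## 6. Concluding remarks

For $P_*(\kappa)$ matrices with two zero diagonal blocks, the degree of the barrier can reduce the dependence on the handicap once it is placed in the central path. The factor $\sqrt{1+\hat\kappa^*}$ is replaced by $\Lambda^*$. This is never larger, apart from a constant, and can be exponentially smaller. For irreducible matrices, weighted powers are optimal among separable barriers up to the factor $8n\ell$, as measured by the worst-case relative Newton step.

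Two questions remain. We do not know whether Theorem 3.3 has a counterpart for iteration counts. We also do not know whether all $P_*$ LCPs of the form (2) can be solved in polynomial time, including those with large $\Lambda^*$.
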